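\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\wn}[1]{\|#1\|_W}

\title{Global kinematic tracking with a sharp ultimate bound for wheeled mobile robots with large longitudinal and lateral slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential-drive robot on loose ground slips both along and across its wheels. Burghi, Iossaqui and Camino proved that an adaptive kinematic controller keeps the tracking error ultimately bounded when the initial error and the lateral slip are small and the reference and the longitudinal slip vary slowly. This work removes these restrictions with a new smooth controller that measures only the robot pose. The reference velocities and the longitudinal slip are assumed bounded and Lipschitz, and the lateral slip bounded and measurable. The bounds must be known, but may have any size. For every $\varepsilon>0$, the gains can be chosen so that, from every initial pose, the position error is ultimately at most $\varepsilon$ and the orientation error ultimately exceeds the largest slip angle by at most $\varepsilon$. If the forward speed and both wheel speeds of the reference are persistently exciting, the pose and slip estimation errors also decay exponentially to a bound proportional to the lateral slip and the rate of the longitudinal slip. Lower bounds for causal controllers with continuous inputs show that the slip angle is the best possible worst-case bound, and that the Lipschitz condition on the longitudinal slip cannot be dropped.
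\end{abstract}

\section{Introduction}

Wheeled robots used in agriculture, mining and exploration often work on ground where pure rolling is a poor approximation. At the kinematic level, the loss of traction has two effects \citep{Wang2008}. Longitudinal slip multiplies the speed of each wheel by an unknown factor, and so couples translation and rotation. Lateral slip moves the robot in a direction in which it has no actuator.

Without slip, global tracking is well understood \citep{Do2004,Maghenem2017}, and oscillatory controls give practical tracking of arbitrary references \citep{Morin2003}. With slip, several approaches are available. \citet{Yoo2012} uses function approximation and a disturbance observer to drive the point tracking error to an adjustable neighborhood of zero. \citet{Focchi2024} compensate for both kinds of slip with a model identified from data. \citet{Kim2025} solve the parking problem with unknown constant input coefficients. \citet{Sabouri2026} uses matrix inequalities to obtain semi-global input-to-state stability under bounded multiplicative slip. In the related problem of path following, adaptive line-of-sight laws reject a sideslip angle that is treated as constant \citep{Fossen2015,Coates2025}.

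The closest work is that of \citet{Burghi2021}, who treat unknown, time-varying slip of both kinds using only the pose. Their Theorem~3.1 states that the pose error and the longitudinal slip estimation error are uniformly ultimately bounded. Its proof rests on linearization and frozen-time eigenvalues, so the result is local. It also requires small adaptation gains, small lateral slip, slowly varying longitudinal slip, and a slowly varying reference whose forward speed and wheel speeds stay away from zero. A later article \citep{Burghi2024} extends the update rule to a family of controllers. It obtains convergence of the estimates under persistent excitation when the longitudinal slip is constant and the lateral slip is absent, and treats lateral slip for one member of the family.

The present paper keeps the model and the measurements of \citet{Burghi2021} and changes the control law, since their law admits no global theorem (Section~\ref{sec:prelim}). Given bounds of any size on the reference velocities, the slip, and the rates of the reference velocities and of the longitudinal slip, the following is proved.
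\begin{enumerate}
\item From every initial pose, the position error is ultimately at most $\varepsilon$, and the orientation error at most $\varepsilon$ plus the largest slip angle that actually occurs. The reference may stop, reverse or turn in place.
\item If the reference forward speed and wheel speeds are persistently exciting, the exponential and ultimate bounds of \citet{Burghi2021} on the pose and estimation errors hold globally, with no smallness or slow variation hypothesis.
\item Among causal controllers with continuous inputs, the orientation bound is optimal in the worst case. For references whose speed stays away from zero, the law uses wheel speeds of order $1/\varepsilon$, and this order is optimal. If the longitudinal slip may jump, no such controller makes the position error arbitrarily small.
\end{enumerate}
That lateral slip obstructs exact tracking of the full pose is known \citep{Wang2008}, and adjustable position accuracy alone is not new \citep{Yoo2012}. The contribution here is the sharp bound on the full pose, achieved globally under both kinds of slip, together with the exponential estimate and the lower bounds.

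Several ingredients of the design are borrowed. The desired orientation has the form used by \citet{Do2004}, which is related to line-of-sight guidance. The update rule is a predictor-based gradient identifier \citep{Krstic1995} run with fast adaptation, as in \citet{Hovakimyan2010}. The small oscillation used for non-exciting references is in the spirit of \citet{Morin2003}. The main new ingredient is a speed profile for which the distance to the reference obeys an exact identity for every value of the lateral slip (Lemma~\ref{lem:field}).

Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} gives the control law, the main result and its proof. Section~\ref{sec:limits} proves the lower bounds. Two scalar comparison lemmas are placed in the Appendix.

\section{Kinematic model with wheel slip}\label{sec:model}

The model is that of \citet{Burghi2021}, written in complex notation. The robot has position $z\in\mathbb C$ and orientation $\theta\in\mathbb R$. Its wheels have radius $r$ and are a distance $b$ apart. The control input is the pair $\xi=(\omega_l,\omega_r)$ of wheel angular velocities. With $j\in\{l,r\}$, the equations of motion are
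\begin{equation}\label{eq:model}
\dot z=(1-\ii\sigma)\,v\,\ee^{\ii\theta},\qquad \dot\theta=\omega,\qquad
v=\frac{v_l+v_r}{2},\qquad \omega=\frac{v_r-v_l}{b},\qquad v_j=\frac{r\omega_j}{a_j}.
\end{equation}
Setting $b_r=b/2$ and $b_l=-b/2$ gives $v_j=v+b_j\omega$.

The longitudinal slip parameters $a_j(t)\in[1,\bar a]$ and the lateral slip $\sigma(t)\in[-\bar\sigma,\bar\sigma]$ are unknown, while $\bar a$ and $\bar\sigma$ are known. The slip angle is $\arctan\sigma$.

\section{Global adaptive kinematic control law}\label{sec:control}

Section~\ref{sec:prelim} states the problem and the identity on which the design rests. Section~\ref{sec:law} defines the controller, Section~\ref{sec:main} states the main result, and Sections~\ref{sec:ineq}--\ref{sec:exp} prove it.

\subsection{Preliminaries}\label{sec:prelim}

The reference trajectory satisfies $\dot z_\rf=v_\rf\,\ee^{\ii\theta_\rf}$ and $\dot\theta_\rf=\omega_\rf$. The pose error $e=(e_1,e_2,e_3)$ is
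\[
e_1+\ii e_2=\ee^{-\ii\theta}(z_\rf-z),\qquad e_3=\theta_\rf-\theta .
\]
Given estimates $\hat a_j$, the estimation errors are $\tilde a_j=\hat a_j-a_j$ and the augmented error is $e_a=(e,\tilde a_l,\tilde a_r)$.

\citet{Burghi2021} command the velocities
\[
v_\rf\cos e_3-k_3e_3\,\omega^{0}+k_1e_1\quad\text{and}\quad
\omega^{0}=\omega_\rf+\tfrac12 v_\rf\bigl[k_2(e_2+k_3e_3)+k_3^{-1}\sin e_3\bigr],
\]
and their update rule vanishes when $e_1=e_2+k_3e_3=\sin e_3=0$. Without slip, $\dot e_1=v_\rf\cos e_3-v+\omega e_2$ and $\dot e_2=v_\rf\sin e_3-\omega e_1$. Hence $e_a=(0,-k_3n\pi,n\pi,0,0)$ is an equilibrium of their closed loop for every integer $n$, and that law has no global ultimate bound.

The new law uses the following velocity field. For $w=x+\ii y\in\mathbb C$, let
\begin{equation}\label{eq:field}
P=\sqrt{1+x^2},\qquad E=P+x,\qquad H=P+xE+\frac{2y^2E}{1+E},\qquad F(w)=\frac{P-\ii y}{H}.
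\end{equation}
Since $E>0$ and $2xE=E^2-1$, one has $H>1/2$. Thus $F$ is smooth, $F(0)=1$, and $F=G\ee^{\ii\Psi}$ with
\[
G(w)=\frac{\sqrt{1+|w|^2}}{H},\qquad \Psi(w)=-\arctan\frac{y}{P}.
\]

\begin{lemma}\label{lem:field}
For all $w\in\mathbb C$ and $\sigma\in\mathbb R$,
\begin{equation}\label{eq:identity}
\operatorname{Re}\bigl\{\bar w\,[(1-\ii\sigma)F(w)-1]\bigr\}=-\frac EH\bigl(|w|^2+\sigma y\bigr),
\qquad |\Psi(w)|\le\arctan|w| .
\end{equation}
\end{lemma}

\begin{proof}
From $2xE=(E-1)(E+1)$ it follows that $xH=xP-y^2+E|w|^2$. Also $\bar w(P-\ii y)=xP-y^2-\ii yE$. The real part in \eqref{eq:identity} therefore equals $(xP-y^2-\sigma yE-xH)/H$, which is the stated expression. The bound on $\Psi$ holds because $P\ge1$.
\end{proof}

In other words, the error field points inward whenever $|w|>|\sigma|$, and on the disc $|w|\le|\sigma|$ it never asks for an orientation offset larger than the slip angle.

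\subsection{Control law and update rule}\label{sec:law}

The gains are $\ell,\nu\in(0,1]$, $h\in[0,1]$, $\Omega>0$ and $k,\gamma\ge1$. Put $S=2+2\bar\sigma$, and fix two smooth nondecreasing functions on $\mathbb R$:
\begin{itemize}
\item $\sg$ is odd, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$;
\item $D$ vanishes on $[1,\bar a]$, with $D(1/2)=-1$ and $D(\bar a+1)=1$.
\end{itemize}

The robot is steered toward the target
\[
z_d=z_\rf+h\sin(t/h)\,\ee^{\ii\theta_\rf},\qquad v_d=v_\rf+\cos(t/h).
\]
The choice $h=0$ means that the oscillation is omitted, so that $z_d=z_\rf$ and $v_d=v_\rf$. In both cases $\dot z_d=(v_d+\ii p)\ee^{\ii\theta_\rf}$, where $p$ is real and $|p|\le h|\omega_\rf|$. Define
\begin{gather*}
\zeta=\ee^{-\ii\theta_\rf}(z-z_d),\qquad N(\zeta)=\frac{S\zeta}{\sqrt{\ell^2+|\zeta|^2}},\qquad
s=\sg(v_d/\nu),\qquad w=sN(\zeta),\\
\phi=\theta-\theta_\rf=-e_3,\qquad \chi=\phi-\Psi(w).
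\end{gather*}
The kinematic control law and the wheel inputs are
\begin{equation}\label{eq:law}
v_c=v_d\,G(w),\qquad \omega_c=\omega_\rf-\Omega\tanh(k\chi),\qquad
c_j=v_c+b_j\omega_c,\qquad \omega_j=\frac{\hat a_jc_j}{r}.
\end{equation}
The estimates are driven by the pose predictor
\begin{equation}\label{eq:pred}
\dot{\hat z}=v_c\,\ee^{\ii\theta}+\gamma^3(z-\hat z),\qquad
\dot{\hat\theta}=\omega_c+\gamma^3(\theta-\hat\theta).
\end{equation}
Its scaled residual $\eta=(\eta_v,\eta_\perp,\eta_\omega)\in\mathbb R^3$ is given by $\eta_v+\ii\eta_\perp=\gamma^3\ee^{-\ii\theta}(z-\hat z)$ and $\eta_\omega=\gamma^3(\theta-\hat\theta)$. With $\eta_j=\eta_v+b_j\eta_\omega$, the update rule is
\begin{equation}\label{eq:update}
\dot{\hat a}_j=-\gamma\Bigl[c_j\eta_j+D(\hat a_j)\sqrt{1+c_j^2\eta_j^2}\Bigr],\qquad
\hat a_j(t_0)\in[1/2,\bar a+1].
\end{equation}

These expressions are smooth in time, the pose, the controller state and the reference signals. The field \eqref{eq:update} points inward at both ends of $[1/2,\bar a+1]$, so the estimates stay in that interval and $|\tilde a_j|\le\bar a$. Since $|w|\le S$, bounded reference velocities give wheel inputs bounded independently of the initial condition. The predictor is linear in its state, so solutions exist for all $t\ge t_0$.

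\subsection{Time-varying slip of arbitrary size}\label{sec:main}

None of the constants in the following assumptions has to be small.

\begin{assumption}\label{ass:1}
There are known constants $M>0$, $\bar a\ge1$ and $\bar\sigma\ge0$ such that, on $[0,\infty)$:
\begin{enumerate}
\item $v_\rf$ and $\omega_\rf$ are bounded by $M$ in absolute value and are $M$-Lipschitz;
\item $a_l$ and $a_r$ take values in $[1,\bar a]$ and are $M$-Lipschitz;
\item $\sigma$ is measurable and $|\sigma|\le\bar\sigma$.
\end{enumerate}
\end{assumption}

The second assumption is used only for the exponential estimate.

\begin{assumption}\label{ass:2}
There are known constants $T,\mu>0$ such that each of the three signals $u=v_\rf$ and $u=v_\rf\pm b\,\omega_\rf/2$ satisfies $\int_t^{t+T}|u|\ge\mu T$ for all $t\ge0$.
\end{assumption}

The \emph{data} are $r$, $b$, the functions $\sg$ and $D$, and the constants in the hypotheses in force. The actual size of the slip, which the controller does not know, is measured by
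\[
\sigma_*=\operatorname*{ess\,sup}_{t\ge t_0}|\sigma(t)|,\qquad
d=\sigma_*+\max_j\operatorname*{ess\,sup}_{t\ge t_0}|\dot a_j(t)| .
\]
Let $X=\|e_a\|+|z-\hat z|+|\theta-\hat\theta|$. If the predictor is started at the measured pose, then $X(t_0)=\|e_a(t_0)\|$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold and let $0<\varepsilon\le1$. Consider the robot \eqref{eq:model} with the controller \eqref{eq:law}--\eqref{eq:update}.
\begin{enumerate}
\item[(a)] There are gains, depending only on $\varepsilon$ and the data, with the following property. For every $R>0$ there is $T_R$ such that every solution with $X(t_0)\le R$ satisfies
\begin{equation}\label{eq:mainA}
\|(e_1,e_2)(t)\|\le\varepsilon,\qquad |e_3(t)|\le\arctan\sigma_*+\varepsilon,\qquad t\ge t_0+T_R .
\end{equation}
\item[(b)] If Assumption~\ref{ass:2} also holds, the gains can be chosen with $h=0$ so that, in addition, for every $R>0$ there is $K_R$ such that these solutions satisfy, for all $t\ge t_0$,
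\begin{equation}\label{eq:mainB}
\begin{gathered}
\|(e_1,e_2)(t)\|\le\varepsilon d+\beta(t),\qquad
|e_3(t)|\le\arctan\sigma_*+\varepsilon d+\beta(t),\\
|\tilde a_j(t)|\le Cd+\beta(t),\qquad\text{where}\quad
\beta(t)=K_R\bigl(X(t_0)+d\bigr)\ee^{-(t-t_0)/(2T)} .
\end{gathered}
\end{equation}
\item[(c)] If $|v_\rf(t)|\ge\mu$ for all $t$ and a known $\mu>0$, the gains in (a), and in (b) when it applies, can be chosen so that $h=0$ and $|\omega_j(t)|\le C/\varepsilon$ for all $t\ge t_0$.
\end{enumerate}
Here $C$ depends only on the data, and $T_R$ and $K_R$ depend only on the data, $\varepsilon$ and $R$.
\end{theorem}

\begin{remark}
The hypotheses of \citet[Theorem~3.1]{Burghi2021} imply Assumptions~\ref{ass:1} and~\ref{ass:2} and the condition in (c). With the predictor started at the measured pose, \eqref{eq:mainB} gives, after enlarging $K_R$,
\[
\|e_a(t)\|\le K_R\,\ee^{-(t-t_0)/(2T)}\|e_a(t_0)\|+K_Rd .
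\]
Splitting time at the instant when the second term starts to dominate yields the two inequalities of that theorem, now for initial errors and slip of any size. For $d=0$, the augmented error converges exponentially to zero from every initial pose.
\end{remark}

The proof has three steps. Section~\ref{sec:ineq} derives scalar inequalities for the position, orientation and estimation errors. Section~\ref{sec:uub} treats them as a cascade and proves (a) and (c). Section~\ref{sec:exp} proves (b) by a small-gain argument.

\subsection{Differential inequalities for the closed loop}\label{sec:ineq}

Throughout, $C$ denotes constants that depend only on the data. Constants $K$ may also depend on $\ell,h,\nu,\Omega,k$, but \emph{not on $\gamma$}. Neither kind depends on the initial condition. Differential relations hold almost everywhere. Write $|\tilde a|=\max_j|\tilde a_j|$, and define the velocity errors
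\[
\delta_j=v_j-c_j=\frac{c_j\tilde a_j}{a_j},\qquad \delta=\max_j|\delta_j|,\qquad
\delta_v=v-v_c,\qquad \delta_\omega=\omega-\omega_c .
\]
Then $\delta_j=\delta_v+b_j\delta_\omega$ and $|\delta_v|+|\delta_\omega|\le C\delta$. Moreover, $|c_j|$, $|v|$, $|\omega|$ and $\delta$ are at most $K$.

Let $\rho=|\zeta|$ and $\varrho=|N(\zeta)|$, so that $|w|\le\varrho\le S$. The value of $\rho$ at which $\varrho=\sigma_*$ is
\begin{equation}\label{eq:rhostar}
\rho_*=\frac{\ell\sigma_*}{\sqrt{S^2-\sigma_*^2}}\le\ell\min\Bigl\{\frac{\sigma_*}{2},\frac1{\sqrt3}\Bigr\},
\end{equation}
where $S^2-\sigma_*^2\ge4+3\sigma_*^2$ was used. Put $Y=\max\{\rho-\rho_*,0\}/\ell$. As a function of $\rho/\ell$, the quantity $\varrho$ is increasing with slope at most $S$. On $[0,2]$ its slope is at least $5^{-3/2}S>1/6$. Hence
\begin{equation}\label{eq:Yrho}
\tfrac16\min\{Y,1\}\le\max\{\varrho-\sigma_*,0\}\le SY .
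\end{equation}
Finally, let $\Lambda$ be a bound on $|\dot s|$. One may take $\Lambda=\|\sg'\|_\infty(M+1/h)/\nu$, with the term $1/h$ omitted if $h=0$.

\begin{lemma}\label{lem:pose}
Let $g=v_d\,s\,E/H\ge0$, with $E$ and $H$ evaluated at $w$. Then
\begin{equation}\label{eq:Y}
\ell\dot Y\le-\tfrac16\,g\min\{Y,1\}+C\bigl(\nu\sigma_*+|\chi|+\delta+h\bigr).
\end{equation}
Moreover, $\dot\chi=-\Omega\tanh(k\chi)+u_\chi$, where, for a constant $C_1>0$ depending only on the data,
\begin{equation}\label{eq:u}
|\dot w|+|u_\chi|\le C_1(\Lambda+1/\ell)\bigl(\varrho+\sigma_*+\min\{|\chi|,1\}+\delta+h\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:model}, $\dot\zeta=A-\ii\omega_\rf\zeta$ with $A=(1-\ii\sigma)v\ee^{\ii\phi}-v_d-\ii p$. Since $v\ee^{\ii\phi}=v_dF(w)\ee^{\ii\chi}+\delta_v\ee^{\ii\phi}$, $|v_d|\le M+1$ and $|w|\le S$,
\begin{equation}\label{eq:A}
A=v_d\bigl[(1-\ii\sigma)F(w)-1\bigr]+\Xi,\qquad |\Xi|\le C\bigl(\min\{|\chi|,1\}+\delta+h\bigr).
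\end{equation}

Almost everywhere on the set $\{Y=0\}$ one has $\dot Y=0$, and \eqref{eq:Y} holds. Where $Y>0$, one has $\ell\dot Y=\dot\rho=\operatorname{Re}(\bar\zeta A)/\rho$. If $v_d\ne0$, then $v_d\zeta/\rho=|v_d|\,w/|w|$, and Lemma~\ref{lem:field} gives
\[
\dot\rho\le-|v_d|\frac EH\bigl(|s|\varrho-\sigma_*\bigr)+|\Xi|
=-g(\varrho-\sigma_*)+|v_d|(1-|s|)\frac EH\,\sigma_*+|\Xi| .
\]
This bound is trivially true if $v_d=0$. Since $|v_d|(1-|s|)\le\nu$, inequality \eqref{eq:Y} follows from \eqref{eq:Yrho}.

The map $N$ commutes with rotations, so its differential sends $\ii\zeta$ to $\ii N(\zeta)$. That differential has norm at most $S/\ell$. Therefore
\[
|\dot w|\le(\Lambda+M)\varrho+(S/\ell)|A| .
\]
Since $F(0)=1$, relation \eqref{eq:A} gives $|A|\le C(\varrho+\sigma_*)+|\Xi|$. Lastly, $u_\chi=\delta_\omega-\ddt\Psi(w)$, and $\Psi$ is Lipschitz on $|w|\le S$. This proves \eqref{eq:u}.
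\end{proof}

From now on, $\Omega$ is fixed as
\begin{equation}\label{eq:Omega}
\Omega=2C_1(2S+3)(\Lambda+1/\ell).
\end{equation}
By \eqref{eq:u}, $|u_\chi|\le\Omega/2$ whenever $\delta\le1$.

\begin{lemma}\label{lem:est}
Let $n_j=\eta_j-\delta_j$ and $f_j=|c_j\tilde a_j|\ge|\delta_j|$. Then
\begin{align}
\ddt\|\eta\|&\le-\gamma^3\|\eta\|+\gamma^3K\bigl(|\tilde a|+d\bigr),\label{eq:I1}\\
\ddt|n_j|&\le-\gamma^3|n_j|+\gamma K\bigl(\|\eta\|+|\tilde a|+d\bigr),\label{eq:I2}\\
\ddt|\tilde a_j|&\le-(\gamma c_j^2/\bar a)\,|\tilde a_j|+\gamma K|n_j|+d,\label{eq:I3}\\
\dot f_j&\le-(\gamma^{1/3}/\bar a)\,f_j+K\bigl(|\tilde a|+\gamma|n_j|+d\bigr).\label{eq:I4}
\end{align}
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:pred} from \eqref{eq:model} gives
\begin{equation}\label{eq:eta}
\dot\eta_v=\gamma^3(\delta_v-\eta_v)+\omega\eta_\perp,\qquad
\dot\eta_\perp=-\gamma^3(\sigma v+\eta_\perp)-\omega\eta_v,\qquad
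\dot\eta_\omega=\gamma^3(\delta_\omega-\eta_\omega).
\end{equation}
The terms in $\omega$ cancel in the derivative of $\|\eta\|^2$, which proves \eqref{eq:I1}.

By Lemma~\ref{lem:pose}, $|\dot w|$ and $|\dot\chi|$ are at most $K$, and so $|\dot c_j|\le K$. Since $D(a_j)=0$, one has $|D(\hat a_j)|\le\min\{1,C|\tilde a_j|\}$. Thus \eqref{eq:update} yields
\begin{equation}\label{eq:adot}
|\dot{\hat a}_j|\le\gamma K\bigl(\|\eta\|+|\tilde a|\bigr),\qquad\text{and hence}\qquad
|\dot\delta_j|\le\gamma K\bigl(\|\eta\|+|\tilde a|+d\bigr).
\end{equation}
By \eqref{eq:eta}, $\dot n_j=-\gamma^3n_j+\omega\eta_\perp-\dot\delta_j$, and \eqref{eq:I2} follows.

To obtain \eqref{eq:I3}, substitute $\eta_j=c_j\tilde a_j/a_j+n_j$ in \eqref{eq:update} and use $\tilde a_jD(\hat a_j)\ge0$.

Finally, \eqref{eq:I3} and $|\dot c_j|\le K$ give $\dot f_j\le-\gamma c_j^2f_j/\bar a+K(|\tilde a|+\gamma|n_j|+d)$. This implies \eqref{eq:I4}, because
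\[
\gamma c_j^2f_j\ge\gamma^{1/3}f_j-|\tilde a_j| .
\]
Indeed, if $|c_j|\ge\gamma^{-1/3}$ then $\gamma c_j^2\ge\gamma^{1/3}$, and otherwise the right-hand side is nonpositive.
\end{proof}

Notice that \eqref{eq:I4} needs no excitation. When a wheel is almost at rest, its estimate may be poor, but the resulting velocity error is small.

\subsection{Global ultimate boundedness}\label{sec:uub}

A property is said to hold \emph{ultimately} if it holds for $t\ge t_0+T_R$ along every solution with $X(t_0)\le R$, where $T_R$ depends only on $R$, the data and the gains. All velocities are bounded, so $Y$ and $|\chi|$ grow at most linearly during any transient. Such statements can therefore be chained.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The gains are chosen in the order $\ell$; $h$ and $\nu$; $\Omega$; $k$; $\gamma$.

\emph{Excitation of the target.} The argument needs
\begin{equation}\label{eq:PE}
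\int_t^{t+T}|v_d|\ge\mu T\qquad\text{for all } t\ge0 .
\end{equation}
Under Assumption~\ref{ass:2} this holds with $h=0$. The same is true, with any $T$, if $|v_\rf|\ge\mu$. In general, take $0<h\le1/(2+12M)$. Integration by parts gives $|\int_t^{t+1}v_\rf(\tau)\cos(\tau/h)\,\mathrm d\tau|\le3Mh$, so
\[
\int_t^{t+1}|v_d|\ge\int_t^{t+1}v_d(\tau)\cos(\tau/h)\,\mathrm d\tau\ge\frac12-\frac h2-3Mh\ge\frac14 .
\]
Then \eqref{eq:PE} holds with $T=1$ and $\mu=1/4$, independently of $h$.

Let $m>0$ be the minimum of $E/H$ on $|w|\le S$. Since $g\ge m(|v_d|-\nu)$, every $\nu\le\mu/2$ gives
\begin{equation}\label{eq:PEg}
\int_t^{t+T}g\ge g_0T,\qquad g_0=m\mu/2 .
\end{equation}

\emph{Velocity errors.} Recall that $|\tilde a|+d\le C$. Applying \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I4} in turn shows that, ultimately,
\begin{equation}\label{eq:deltault}
\|\eta\|\le K,\qquad |n_j|\le K\gamma^{-2},\qquad \delta\le K\gamma^{-1/3}.
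\end{equation}

\emph{Orientation.} Take $\gamma$ large enough that ultimately $\delta\le1$, and hence $|u_\chi|\le\Omega/2$. Since $\tanh1>3/4$, one then has $\ddt|\chi|\le-\Omega/4$ whenever $|\chi|\ge1/k$. Thus ultimately $|\chi|\le1/k$.

\emph{Position.} Set $\ell=\varepsilon/2$ and $\varepsilon_1=\varepsilon/(4S)\le1/8$. The last term of \eqref{eq:Y} is ultimately at most
\[
\Delta=C\bigl(\nu\bar\sigma+1/k+K\gamma^{-1/3}+h\bigr).
\]
Take $h\le\varepsilon/2$ and $\nu$ small, then $k\ge2/\varepsilon$ large, and then $\gamma$ large, so that $\Delta\le\min\{g_0\varepsilon_1/12,\ell\varepsilon_1/T\}$. By Lemma~\ref{lem:A1}, ultimately $Y\le2\varepsilon_1$. From \eqref{eq:rhostar} and \eqref{eq:Yrho},
\begin{equation}\label{eq:rhoult}
\rho\le\ell\bigl(1/\sqrt3+1/4\bigr)\le\varepsilon/2,\qquad |w|\le\varrho\le\sigma_*+\varepsilon/2 .
\end{equation}
Therefore $\|(e_1,e_2)\|\le\rho+h\le\varepsilon$. By Lemma~\ref{lem:field},
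\[
|e_3|\le|\Psi(w)|+|\chi|\le\arctan\sigma_*+\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
With $h=0$ and $\nu\le\mu/2$, the signal $s$ is constant, so one may take $\Lambda=0$. Then \eqref{eq:Omega} and \eqref{eq:law} give $|\omega_j|\le C/\ell$. Both in the proof above and in the proof of (b) below, the ratio $\ell/\varepsilon$ depends only on the data.
\end{proof}

\subsection{Exponential estimate for the augmented error}\label{sec:exp}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\sigma_0\in(0,\min\{1,g_0T/3\}]$ be a constant depending only on the data, to be fixed in Step~2. Apply the proof of (a) with $h=0$ and with $\sigma_0\varepsilon$ in place of $\varepsilon$, so that $\ell=\sigma_0\varepsilon/2\le g_0T/6$. That proof remains valid if $\nu$ is decreased, then $k$ is increased, and then $\gamma$ is increased. Take $\gamma$ large enough that ultimately $\delta\le\sigma_0$. Let $t_1=t_0+T_R$ be a time after which all these ultimate bounds hold.

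\emph{Step 1: the transient and the case of large slip.} Since $h=0$, the quantity $X$ is equivalent to the norm of $(\zeta,\phi,\tilde a_l,\tilde a_r,\eta)$, with constants depending on the gains. Use \eqref{eq:A}, \eqref{eq:eta}, \eqref{eq:adot} and $\dot\phi=\delta_\omega-\Omega\tanh(k\chi)$. They bound the derivative of this vector by $X+d$ times a constant depending only on the data and the gains. Gronwall's inequality gives
\begin{equation}\label{eq:gron}
X(t)\le K_R\bigl(X(t_0)+d\bigr),\qquad t_0\le t\le t_1 .
\end{equation}
After enlarging $K_R$, this proves \eqref{eq:mainB} on $[t_0,t_1]$. The same argument shows that $X\equiv0$ if $X(t_0)+d=0$.

If $\sigma_*>\sigma_0$, then $\sigma_0\varepsilon\le\varepsilon d$ and $|\tilde a|\le\bar a\le(\bar a/\sigma_0)d$. In this case \eqref{eq:mainB} follows from (a) for $t\ge t_1$. Assume henceforth that $\sigma_*\le\sigma_0$, $X(t_0)+d>0$ and $t\ge t_1$.

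\emph{Step 2: excitation of the wheels.} Let $c_j^{0}=v_\rf+b_j\omega_\rf$ and $\tau_0=\min\{T,\mu/(M(2+b))\}$. By Assumption~\ref{ass:2}, each interval $[t,t+T]$ contains a point at which $|c_j^0|\ge\mu$. Since $c_j^0$ is $M(1+b/2)$-Lipschitz, the interval contains a subinterval $J$ of length $\tau_0$ on which $c_j^0$ has constant sign and $|c_j^0|\ge\mu/2$. Now
\[
c_j-c_j^0=v_\rf\bigl(G(w)-1\bigr)+b_j(\dot\phi-\delta_\omega).
\]
By \eqref{eq:mainA} and \eqref{eq:rhoult}, $|\phi|$ and $|w|$ are at most $2\sigma_0$. As $G(0)=1$ and $\delta\le\sigma_0$, integration gives $|\int_J(c_j-c_j^0)|\le C_2\sigma_0$, where $C_2$ depends neither on the gains nor on $\sigma_0$. Fix $\sigma_0$ so that $C_2\sigma_0\le\mu\tau_0/4$. Then $|\int_Jc_j|\ge\mu\tau_0/4$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:PEc}
\int_t^{t+T}c_j^2\ge\mu^2\tau_0/16 .
\end{equation}

\emph{Step 3: the estimator.} By \eqref{eq:gron}, one can choose $B=K_R(X(t_0)+d)$, with a larger $K_R$, such that $\|\eta\|$, $|n_j|$, $|\tilde a_j|$, $f_j$, $|\chi|$ and $Y$ are all at most $\gamma^{-2}B$ at time $t_1$. Fix a finite $t_2>t_1$ and define
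\begin{equation}\label{eq:W}
W(t)=B\,\ee^{-(t-t_1)/(2T)}+d,\qquad \wn{u}=\sup_{t_1\le t\le t_2}\frac{\|u(t)\|}{W(t)} .
\end{equation}
All the norms below are finite, and $\wn d\le1$.

Take $\gamma$ large enough that $\gamma^{1/3}\ge\bar a/T$ and $\gamma\mu^2\tau_0\ge16\bar a$. Lemma~\ref{lem:A2}(i), applied to \eqref{eq:I1} and \eqref{eq:I2}, gives
\[
\wn\eta\le K(1+\wn{\tilde a}),\qquad \wn{n_j}\le K\gamma^{-2}(1+\wn{\tilde a}).
\]
By \eqref{eq:PEc}, Lemma~\ref{lem:A2}(ii) applies to \eqref{eq:I3} and gives
\[
\wn{\tilde a}\le C+K\gamma^{-1}(1+\wn{\tilde a}).
\]
For large $\gamma$ the last term can be absorbed. Applying Lemma~\ref{lem:A2}(i) to \eqref{eq:I4} as well, one obtains
\begin{equation}\label{eq:estW}
\wn{\tilde a}\le C,\qquad \wn\delta\le K\gamma^{-1/3}.
\end{equation}

\emph{Step 4: the pose.} Since $|\chi|\le1/k$, one has $|\tanh(k\chi)|\ge\frac34k|\chi|$. Also $\varrho\le\sigma_*+SY$ and $Y\le1$. Hence Lemma~\ref{lem:pose} and \eqref{eq:Omega} give
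\[
\ddt|\chi|\le-\tfrac12k\Omega|\chi|+\Omega(Y+d+\delta),\qquad
\dot Y\le-\frac g{6\ell}\,Y+\frac C\ell\bigl(\nu d+|\chi|+\delta\bigr).
\]
Take $k\ge2/(\Omega T)$, so that Lemma~\ref{lem:A2}(i) applies to the first inequality. Lemma~\ref{lem:A2}(ii) applies to the second, by \eqref{eq:PEg} and $\ell\le g_0T/6$. The result is
\[
\wn\chi\le\gamma^{-2}+\frac4k\bigl(1+\wn Y+\wn\delta\bigr),\qquad
\wn Y\le\frac C\ell\bigl(\gamma^{-2}+\nu+\wn\chi+\wn\delta\bigr).
\]
For large $k$, the product of the two loop gains is at most $1/2$. With \eqref{eq:estW}, it follows that
\[
\wn Y+\wn\chi\le\frac C\ell\Bigl(\nu+\frac1k+K\gamma^{-1/3}\Bigr).
\]
Choose $\nu$, then $k$, then $\gamma$, so that the right-hand side is at most $\varepsilon/S$. None of the choices depends on $R$, $B$ or $t_2$. Thus, for all $t\ge t_1$, relations \eqref{eq:identity}, \eqref{eq:rhostar}, \eqref{eq:Yrho} and \eqref{eq:estW} give
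\begin{gather*}
\|(e_1,e_2)\|=\rho\le\ell\sigma_*/2+\ell Y\le\varepsilon W,\qquad |\tilde a|\le CW,\\
|e_3|\le\arctan(\sigma_*+SY)+|\chi|\le\arctan\sigma_*+\varepsilon W .
\end{gather*}
Since $t_1-t_0=T_R$, these inequalities imply \eqref{eq:mainB}.
\end{proof}

\section{Limits of performance}\label{sec:limits}

This section shows in what sense Theorem~\ref{thm:main} is sharp. Fix any initial pose and the straight reference $z_\rf=Vt$, $\theta_\rf=0$, with $0<V\le M$.

A \emph{slip signal} is a measurable map $(a_l,a_r,\sigma)$ with values in $[1,\bar a]^2\times[-\bar\sigma,\bar\sigma]$. A \emph{causal controller} assigns to each slip signal a continuous input $\xi$ on $[0,\infty)$, so that two signals that agree on $[0,t)$ receive the same input on $[0,t]$. This class contains every smooth dynamic pose feedback with forward complete solutions. It also allows exact measurement of the past slip. In parts (a) and (b) below, the controller need only be defined for $a_l=a_r\equiv1$.

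\begin{theorem}\label{thm:lower}
Let $\bar\sigma>0$ and $\bar\alpha=\arctan\bar\sigma$, and write $e_\infty=\limsup_{t\to\infty}\|(e_1,e_2)(t)\|$. For every causal controller, the following statements hold.
\begin{enumerate}
\item[(a)] For some piecewise constant $\sigma$, with $a_l=a_r\equiv1$, either $e_\infty=\infty$ or $\limsup_{t\to\infty}|e_3(t)|\ge\bar\alpha$.
\item[(b)] If the controller always satisfies $r|\omega_j|\le U$, then for some piecewise constant $\sigma$, with $a_l=a_r\equiv1$,
\[
e_\infty\ge\frac{b\,V\bar\alpha\sin(\bar\alpha/2)}{16\,U}.
\]
\item[(c)] For some piecewise constant slip signal,
\[
e_\infty\ge\frac b4\,\frac{\bar a-1}{\bar a+1}\Bigl(\sqrt{1+\bar\sigma^2}-1\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The slip is built in phases $[t_n,t_{n+1})$, with $t_0=0$. Phase $n$ has a direction $\theta_n$ and a sign $\iota\in\{\pm1\}$ chosen so that $\iota\sin\theta_n\ge0$. During the phase, put
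\[
\vartheta=\theta-\theta_n,\qquad Z=\iota\operatorname{Im}\bigl[\ee^{-\ii\theta_n}(z-z_\rf)\bigr].
\]
In (a) there is a single phase, with direction $0$. In (b) and (c), $\theta_n=\theta(t_n)$, and the phase ends when $|\vartheta|$ first reaches a level $\alpha_n$. In (b), $\alpha_n=\bar\alpha/2$. In (c), $\alpha_n\in[\bar\alpha/2,\bar\alpha)$ and $\alpha_n\to\bar\alpha$.

\emph{Construction of the slip.} In (a) and (b), let $a_l=a_r=1$ and $R_0=0$. In (c), allow $(a_l,a_r)\in\{(1,\bar a),(\bar a,1)\}$ and let $R_0=\frac b2\frac{\bar a-1}{\bar a+1}$. In all cases, allow $\sigma=\pm\bar\sigma$. For every value of $\xi$, some allowed triple makes
\[
Q=\min\bigl\{\,|v|-R_0|\omega|,\ -\iota\sigma v-\bar\sigma|v|\,\bigr\}
\]
nonnegative. To see this in (c), assign $\bar a$ to the wheel with the smaller $|\omega_j|$, and let $v_{\max}=r\max_j|\omega_j|$. Then $|v|\ge v_{\max}(1-1/\bar a)/2$ and $|\omega|\le v_{\max}(1+1/\bar a)/b$, so $|v|\ge R_0|\omega|$. In every case, the sign of $\sigma$ can then be chosen to make the second entry zero.

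At the start of a phase, and whenever $Q$ reaches $-\ee^{-t}$, switch to a triple with $Q\ge0$. Hold the triple between these events. This is well defined, since $\xi(t)$ is determined by the slip before time $t$.

The events cannot accumulate at a finite time $t^*$. Otherwise, extend the slip constructed on $[0,t^*)$ by a constant. By causality, the resulting $\xi$ and $\theta$ agree with the constructed ones before $t^*$, and they are uniformly continuous on $[0,t^*]$. A completed phase changes $\theta$ by at least $\bar\alpha/2$. A switch inside a phase requires $Q$ to fall by at least $\ee^{-t^*}$ with the triple fixed. Each of these takes a time bounded away from zero, which is a contradiction.

The slip is therefore piecewise constant, and $Q\ge-\ee^{-t}$ at all times. Whenever $|\vartheta|\le\bar\alpha$,
\begin{equation}\label{eq:Z}
\dot Z=\iota v(\sin\vartheta-\sigma\cos\vartheta)+\iota V\sin\theta_n\ge|v|\,\Gamma(\vartheta)-\ee^{-t},
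\end{equation}
where
\[
\Gamma(\vartheta)=\bar\sigma\cos\vartheta-|\sin\vartheta|=\frac{\sin(\bar\alpha-|\vartheta|)}{\cos\bar\alpha}\in[0,\bar\sigma].
\]

\emph{Proof of (a).} All three claims are trivial if $e_\infty=\infty$, so assume $e_\infty<\infty$. Suppose that some phase is infinite and that $\limsup|\vartheta|<\bar\alpha$ on it. Since $Z$ is bounded, \eqref{eq:Z} gives $\int^\infty|v|<\infty$. Then $z$ is bounded while $z_\rf$ is not, a contradiction. This proves (a). It also shows that all phases in (b) and (c) are finite, and $t_n\to\infty$.

For the remaining parts, fix $\epsilon>e_\infty$. For large $n$, the increase of $Z$ over phase $n$ is at most $2\epsilon$.

\emph{Proof of (b).} Since $|\omega|\le2U/b$, each phase lasts at least $b\bar\alpha/(4U)$. For large $n$, the robot therefore travels a distance of at least $Vb\bar\alpha/(4U)-2\epsilon$ during the phase. As $|\dot z|=|v|/\cos\bar\alpha$, integrating \eqref{eq:Z} gives
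\[
2\epsilon\ge\sin(\bar\alpha/2)\Bigl(\frac{Vb\bar\alpha}{4U}-2\epsilon\Bigr)-\ee^{-t_n}.
\]
Letting $n\to\infty$ and $\epsilon\to e_\infty$ proves (b).

\emph{Proof of (c).} Here $|v|\ge R_0|\dot\vartheta|-\ee^{-t}$, and $|\vartheta|$ goes from $0$ to $\alpha_n$ during the phase. Integrating \eqref{eq:Z} gives
\[
2\epsilon\ge R_0\int_0^{\alpha_n}\Gamma(\vartheta)\,\mathrm d\vartheta-(1+\bar\sigma)\ee^{-t_n}.
\]
The integral tends to $1/\cos\bar\alpha-1=\sqrt{1+\bar\sigma^2}-1$, and (c) follows.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main}(a) and~\ref{thm:lower}(a) determine the minimax ultimate pose error:
\[
\inf_{\text{causal controllers}}\ \sup\ \limsup_{t\to\infty}\|e(t)\|=\arctan\bar\sigma .
\]
The supremum is over all initial poses and all references and slip signals that satisfy Assumption~\ref{ass:1}. For $\bar\sigma>0$, Theorem~\ref{thm:lower}(b) shows that the order $1/\varepsilon$ in Theorem~\ref{thm:main}(c) is optimal. If also $\bar a>1$, Theorem~\ref{thm:lower}(c) shows that, for small $\varepsilon$, no causal controller guarantees \eqref{eq:mainA} once the Lipschitz condition on the $a_j$ is deleted.
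\end{remark}

\section{Conclusions}

A smooth adaptive law that uses only the pose has been shown to track every reference with bounded Lipschitz velocities, from every initial pose, under bounded lateral slip and bounded Lipschitz longitudinal slip. Its ultimate position error is arbitrarily small. Its ultimate orientation error exceeds the largest slip angle by an arbitrarily small amount, and no causal controller with continuous inputs and bounded position error does better in the worst case. For persistently exciting references, the local estimate of \citet{Burghi2021} on the augmented error becomes global and no longer needs small slip or slow variation.

The gains depend on known bounds for the slip and the reference, and they become large when high accuracy is required. The analysis is kinematic and assumes exact pose measurements. The effects of sensor noise and actuator dynamics have not been studied.

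\begin{thebibliography}{99}

\bibitem[Burghi et~al.(2021)]{Burghi2021}
Burghi, T.~B., Iossaqui, J.~G., \& Camino, J.~F. (2021). Kinematic control design for wheeled mobile robots with longitudinal and lateral slip. arXiv:2105.06501.

\bibitem[Burghi et~al.(2024)]{Burghi2024}
Burghi, T.~B., Iossaqui, J.~G., \& Camino, J.~F. (2024). A general update rule for Lyapunov-based adaptive control of mobile robots with wheel slip. \emph{International Journal of Adaptive Control and Signal Processing}, 38.

\bibitem[Coates \& Fossen(2025)]{Coates2025}
Coates, E.~M., \& Fossen, T.~I. (2025). A spherical amplitude-phase formulation for 3-D adaptive line-of-sight (ALOS) guidance with USGES stability guarantees. arXiv:2505.08344.

\bibitem[Do et~al.(2004)]{Do2004}
Do, K.~D., Jiang, Z.-P., \& Pan, J. (2004). Simultaneous tracking and stabilization of mobile robots: An adaptive approach. \emph{IEEE Transactions on Automatic Control}, 49(7).

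\bibitem[Focchi et~al.(2024)]{Focchi2024}
Focchi, M., Fontanelli, D., Stocco, D., Bussola, R., \& Palopoli, L. (2024). Pseudo-kinematic trajectory control and planning of tracked vehicles. arXiv:2409.18641.

\bibitem[Fossen et~al.(2015)]{Fossen2015}
Fossen, T.~I., Pettersen, K.~Y., \& Galeazzi, R. (2015). Line-of-sight path following for Dubins paths with adaptive sideslip compensation of drift forces. \emph{IEEE Transactions on Control Systems Technology}, 23(2).

\bibitem[Hovakimyan \& Cao(2010)]{Hovakimyan2010}
Hovakimyan, N., \& Cao, C. (2010). \emph{$\mathcal L_1$ adaptive control theory}. SIAM.

\bibitem[Kim et~al.(2025)]{Kim2025}
Kim, K.~H., Todorovski, V., \& Krsti\'c, M. (2025). Nonholonomic robot parking by feedback, Part II: Nonmodular, inverse optimal, adaptive, prescribed/fixed-time or safe designs. arXiv:2511.15219.

\bibitem[Krsti\'c et~al.(1995)]{Krstic1995}
Krsti\'c, M., Kanellakopoulos, I., \& Kokotovi\'c, P.~V. (1995). \emph{Nonlinear and adaptive control design}. Wiley.

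\bibitem[Maghenem et~al.(2017)]{Maghenem2017}
Maghenem, M., Lor\'ia, A., \& Panteley, E. (2017). A universal adaptive controller for tracking and stabilization control of nonholonomic vehicles. Preprint hal-01609231.

\bibitem[Morin \& Samson(2003)]{Morin2003}
Morin, P., \& Samson, C. (2003). Practical stabilization of driftless systems on Lie groups: The transverse function approach. \emph{IEEE Transactions on Automatic Control}, 48(9).

\bibitem[Sabouri(2026)]{Sabouri2026}
Sabouri, M. (2026). Parameter-dependent LMI synthesis for semi-global differential ISS trajectory tracking of nonholonomic mobile robots under multiplicative wheel slip. arXiv:2608.08049.

\bibitem[Wang \& Low(2008)]{Wang2008}
Wang, D., \& Low, C.~B. (2008). Modeling and analysis of skidding and slipping in wheeled mobile robots: Control design perspective. \emph{IEEE Transactions on Robotics}, 24(3).

\bibitem[Yoo(2012)]{Yoo2012}
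Yoo, S.~J. (2012). Approximation-based adaptive control for a class of mobile robots with unknown skidding and slipping. \emph{International Journal of Control, Automation and Systems}, 10. doi:10.1007/s12555-012-0405-6.

\end{thebibliography}

\appendix
\section{Supporting results}

\subsection{Ultimate boundedness under persistent excitation}

\begin{lemma}\label{lem:A1}
Let $g\ge0$ satisfy $\int_t^{t+T}g\ge g_0T>0$ for all $t\ge t_1$. Let $0<\varepsilon_1\le1$ and $0\le\Delta\le\min\{g_0\varepsilon_1/12,\ell\varepsilon_1/T\}$. Suppose that $Y\ge0$ is locally absolutely continuous and
\[
\ell\dot Y\le-\tfrac16\,g\min\{Y,1\}+\Delta\qquad\text{on }[t_1,\infty).
\]
Then $Y(t)\le2\varepsilon_1$ for all $t\ge t_1+T+12\ell Y(t_1)/(g_0\varepsilon_1)$.
\end{lemma}

\begin{proof}
On any interval of length $T$ throughout which $Y\ge\varepsilon_1$, the quantity $\ell Y$ falls by at least $g_0T\varepsilon_1/12$. Hence $Y\le\varepsilon_1$ at some instant no later than the stated time.

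Suppose that $Y(t)>\varepsilon_1$ at a later time $t$. Let $t'<t$ be the last instant at which $Y=\varepsilon_1$. Divide $[t',t]$ into intervals of length $T$ and one shorter interval. The full intervals decrease $Y$, and the shorter one increases it by at most $T\Delta/\ell\le\varepsilon_1$.
\end{proof}

\subsection{Weighted comparison}

\begin{lemma}\label{lem:A2}
Let $W$ and $\wn{\cdot}$ be given by \eqref{eq:W}, with $B>0$ and $d\ge0$. Let $y\ge0$ be absolutely continuous, with $\dot y\le-\lambda(t)y+u$ on $[t_1,t_2]$ and $\lambda\ge0$.
\begin{enumerate}
\item[(i)] If $\lambda$ is a constant and $\lambda\ge1/T$, then $\wn y\le y(t_1)/B+(2/\lambda)\wn u$.
\item[(ii)] If $\int_t^{t+T}\lambda\ge1$ for all $t\ge t_1$, then $\wn y\le3y(t_1)/B+6T\wn u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\le t$ one has $W(\tau)\le\ee^{(t-\tau)/(2T)}W(t)$. Variation of constants therefore gives
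\[
\frac{y(t)}{W(t)}\le\frac{y(t_1)}{B}\,\Theta(t,t_1)+\wn u\int_{t_1}^t\Theta(t,\tau)\,\mathrm d\tau,\qquad
\Theta(t,\tau)=\exp\Bigl(\frac{t-\tau}{2T}-\int_\tau^t\lambda\Bigr).
\]
In case (i), $\Theta(t,\tau)\le\ee^{-\lambda(t-\tau)/2}$. In case (ii), $\int_\tau^t\lambda\ge(t-\tau)/T-1$, so $\Theta(t,\tau)\le3\,\ee^{-(t-\tau)/(2T)}$. Integrating these bounds proves the lemma.
\end{proof}

\end{document}
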